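# On polynomial functional regression without square integrable kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of regularized polynomial functional regression assumes that the regression function has square integrable kernels. From order two on, this excludes polynomials as simple as the energy $\int X(t)^2dt$. We determine the minimax prediction risk over all polynomials of order $p\ge2$ that are bounded by one on the unit ball of $L^2$. Up to factors depending only on $p$, it is an explicit series in the covariance eigenvalues of the predictor. This holds for finite samples, arbitrary eigenvalue decay, and noisy or exact responses. A blockwise Tikhonov regularization attains this risk without knowing the covariance. For power decay and noisy responses, the standard schemes lose a power of the sample size, however their parameters are chosen.

## 1. Introduction

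Functional regression predicts a scalar response from a curve $X\in L^2(\mathbb I)$. The linear model is well understood. If the relevant covariance operator has eigenvalues of order $j^{-1/\theta}$, the optimal excess risk with $N$ observations is of order $N^{-1/(1+\theta)}$, and Tikhonov regularization attains it [2, 12].

Quadratic and polynomial models were proposed by Yao and Müller [14]. Holzleitner and Pereverzyev [6] proved finite sample bounds for every order $p$ and for general regularization schemes. Later work introduced a separate penalty for each degree [4], as well as functional responses and matching lower bounds under source conditions [5]. In all these papers a polynomial is an expression
$$u_0+\sum_{l=1}^p\int_{\mathbb I^l}u_l(s_1,\dots,s_l)X(s_1)\cdots X(s_l)\,ds,\qquad u_l\in L^2(\mathbb I^l).\tag{1}$$

For $p=1$ every continuous polynomial has this form, by the Riesz theorem. For $p\ge2$ this is false. The energy of a signal, its energy in a time window and its autocorrelation at a fixed lag are continuous quadratic functionals without square integrable kernels. For such responses the solvability assumption of [6] can fail, and relaxing that assumption is mentioned as a research direction in [4]. We therefore ask how well an *arbitrary* continuous polynomial of order $p$ can be learned.

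Several results are close to this question. Jirak, Kneip, Meister and Pahl [7] measure Fréchet derivatives in the multilinear operator norm. They obtain pointwise upper bounds for local polynomial regression, which give polynomial rates under exponential eigenvalue decay. Cheng, Hsieh and Yeh [3] showed that the sample complexity of learning bounded quadratic forms in finite dimension is linear in the dimension. Spectral regularization for targets outside the hypothesis space is studied in [8]. We are not aware of a minimax result for the class considered here.

This paper makes three contributions.

- We show that the minimax risk, for covariance eigenvalues $\mu_j$ and noise level $\sigma\in[0,1]$, is of the order
$$\Psi=\underbrace{\sum_{j\ge1}\min\Big\{\mu_j,\frac{j^{p-2}}N\Big\}}_{\Psi_0}+\underbrace{\sum_{j\ge1}\min\Big\{\mu_j,\ \sigma\sqrt{\frac{j^{p-2}\mu_j}N},\ \frac{\sigma^2j^{p-1}}N\Big\}}_{\Psi_1}.\tag{2}$$
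For $\mu_j\asymp j^{-1/\theta}$ with $p\theta>1$, exact responses give no better rate than noisy ones.
- We construct an estimator that attains (2) for all sequences $(\mu_j)$ at once. It is linear in the responses and requires one eigendecomposition and one linear system.
- We find the best rate that the regularization schemes of [6], with or without the degreewise penalties of [4], can guarantee on this class under power decay and noise. It is always slower than the minimax rate.

Section 2 contains the setting and the proof of the minimax theorem. Section 3 explains how the estimator is computed and compares it with the standard schemes. Section 4 gives an example.

## 2. Setting and main result

### 2.1. Setting and assumptions

Let $H=L^2(\mathbb I)$ and fix $p\ge2$. We observe $N\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and $\rho$ denotes the law of $X$. Fix numbers $\mu_1\ge\mu_2\ge\dots\ge0$ with $\sum_j\mu_j\le1$ and $N\mu_1\ge1$, and put $\tau_k=\sum_{j>k}\mu_j$. Covariance always means the uncentered second moment. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $p$.

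**Assumption 1.** We have $\|X\|\le1$ almost surely, and for every $j$ the $j$-th largest eigenvalue of $\Sigma=\mathbb E(X\otimes X)$ is at most $\mu_j$.

**Assumption 2.** We have $Y=f^+(X)+\varepsilon$ with $f^+\in L^2(\rho)$. The noise $\varepsilon$ is independent of $X$, has mean zero, and has variance at most $\sigma^2$, where $0\le\sigma\le1$.

The excess risk of a predictor $f$ is then $\|f-f^+\|_\rho^2=\int(f-f^+)^2d\rho$.

**Definition 1.** The class $\mathcal B_p$ consists of the functions $f(x)=\sum_{l=0}^pF_l(x,\dots,x)$, with bounded symmetric $l$-linear forms $F_l$ on $H$, such that $|f(x)|\le1$ whenever $\|x\|\le1$. The minimax risk is
$$\mathcal R_N=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^+\|_\rho^2,$$
where the supremum runs over all distributions that satisfy Assumptions 1 and 2 with $f^+\in\mathcal B_p$.

As in [6], let $\mathbb L^2=\bigoplus_{l=0}^pH^{\otimes l}$. With $\phi(x)=(1,x,\dots,x^{\otimes p})$, the polynomial (1) is $f_u(x)=\langle u,\phi(x)\rangle$. An orthogonal projection $P$ in $H$ induces the orthogonal projection $\Pi(P)=\bigoplus_{l=0}^pP^{\otimes l}$ in $\mathbb L^2$.

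We now define the estimator. Put $n=\lfloor N/2\rfloor$, $\mathbb D=\{1,2,4,\dots\}$ and
$$v_k(t)=\min\Big\{\frac{\sigma^2k^p}N,\ \sigma\sqrt{\frac{k^{p-1}t}N}\Big\}.$$
Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $S=\sum_{i=n+1}^{2n}X_i\otimes X_i$. For $k\in\mathbb D$, let $P_k$ project onto the first $\min\{2k,\operatorname{rank}S\}$ eigenfunctions of $S$, with ties broken by a fixed measurable rule. Define
$$\hat\tau_k=\frac1n\Big(k+\sum_{j>k}s_j\Big),\qquad \Delta_k=\Pi(P_{2k})-\Pi(P_k),\qquad \lambda_k=\frac1N+\frac{v_k(\hat\tau_k)}{k^{p-1}},$$
together with $\Delta_0=\Pi(P_1)$ and $\lambda_0=1/N$. The $\Delta_k$ are mutually orthogonal projections, and only finitely many are nonzero. The *blockwise Tikhonov estimator* is $\hat f=f_{\hat u}$, where $\hat u$ minimizes
$$\frac1n\sum_{i=1}^n\big(Y_i-f_u(X_i)\big)^2+\sum_k\lambda_k\|\Delta_ku\|^2\tag{3}$$
over the range of $\sum_k\Delta_k$. It uses $p$ and $\sigma$, but not the $\mu_j$.

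### 2.2. Projections and related auxiliary estimates

We need four lemmas. The first describes the restriction of a bounded polynomial to a finite dimensional subspace. Similar estimates, with $k^p$ in place of $k^{p-1}$, appear in [7, Lemmas 2.1 and 3.3].

**Lemma 1.** Let $f\in\mathcal B_p$ and $k\geq 1$. To each orthogonal projection $P$ of rank at most $k$ one can assign $u^P\in\operatorname{Range}\Pi(P)$ so that, for $\|x\|\le1$,
$$\|u^P\|^2\lesssim k^{p-1},\qquad|f(x)-f_{u^P}(x)|\lesssim\|x-Px\|,$$
and $\Pi(P')u^P=u^{P'}$ whenever $P'\le P$. Moreover,
$$\operatorname{rank}\Pi(P)\lesssim k^p,\qquad\|(I-\Pi(P))\phi(x)\|\lesssim\|x-Px\|.$$

The second is a risk bound for fixed penalties. It uses the classical leave-one-out argument; see [10] for a closely related analysis of ridge regression.

**Lemma 2.** Let $\Delta_k$ be any finite family of nonrandom, mutually orthogonal projections in $\mathbb L^2$. Let $\lambda_k\ge1/(3n)$ be nonrandom, and let $\hat u$ minimize (3) over $V=\operatorname{Range}\sum_k\Delta_k$. Then for every $u\in V$,
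$$\mathbb E\|f_{\hat u}-f^+\|_\rho^2\lesssim\|f_u-f^+\|_\rho^2+\sum_k\lambda_k\|\Delta_ku\|^2+\frac{\sigma^2}n\sum_k\min\Big\{\operatorname{rank}\Delta_k,\frac{\mathbb E\|\Delta_k\phi(X)\|^2}{\lambda_k}\Big\}.$$

The third controls the empirical principal components. Bounds on their reconstruction error are well known, see for example [1]. We also need a version normalized by $\hat\tau_k$.

**Lemma 3.** Let $d_k=\int\|x-P_kx\|^2d\rho(x)$ and $\bar\tau_k=\tau_k+k/N$. Then
$$\mathbb E\hat\tau_k\lesssim\bar\tau_k,\qquad\mathbb Ed_k\lesssim\bar\tau_k,\qquad\mathbb E\big(d_k/\sqrt{\hat\tau_k}\big)\lesssim\sqrt{\bar\tau_k}.$$

The fourth is the basis of all our lower bounds. It provides large, nearly isotropic sets on which a bounded polynomial can take arbitrary signs.

**Lemma 4.** There is $c_1\in(0,1/4]$, depending only on $p$, with the following property. For all $m\le k$ in $\mathbb D$ there is a set $Z$ of unit vectors in $(\mathbb R^k)^p$, with $mk^{p-1}/2\le|Z|\le mk^{p-1}$, such that:

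(a) the uniform distribution on $Z$ has covariance at most $(c_1k)^{-1}I$;

(b) for all $\omega\in\{\pm1\}^Z$ and $0\le\delta\le c_1/\sqrt m$, there is a polynomial $f$, linear in each of the $p$ components of $x$, with $|f(x)|\le\|x\|^p$ for all $x$ and $f(z)=\delta\omega_z$ for all $z\in Z$.

Its proof starts from the classical bound for multilinear forms with random signs (see [9]). It also uses the Sauer–Shelah lemma [11]: a subset of $\{\pm1\}^M$ with more than $\sum_{i<d}\binom Mi$ elements realizes all sign patterns on some set of $d$ coordinates.

*Proof of Lemma 1.* For $\|x\|\le1$, the polynomial $t\mapsto f(tx)$ is bounded by one on $[-1,1]$. Its coefficients $F_l(x,\dots,x)$ are therefore bounded in terms of $p$, and polarization gives $\|F_l\|\lesssim1$.

Take an orthonormal basis $(e_i)$ of the range of $P$, and put $u_0^P=F_0$ and
$$u_l^P=\sum_{i_1,\dots,i_l}F_l(e_{i_1},\dots,e_{i_l})\,e_{i_1}\otimes\dots\otimes e_{i_l}.$$
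This tensor does not depend on the basis, which gives $\Pi(P')u^P=u^{P'}$. Bessel's inequality in the last index gives $\|u_l^P\|^2\le k^{l-1}\|F_l\|^2$ for $l\geq 1$. We have $f_{u^P}(x)=f(Px)$, and replacing $x$ by $Px$ in one argument at a time bounds $|f(x)-f(Px)|$. Finally, $\operatorname{rank}\Pi(P)\le(p+1)k^p$ and
$$\|(I-\Pi(P))\phi(x)\|^2=\sum_{l=1}^p\big(\|x\|^{2l}-\|Px\|^{2l}\big)\le p^2\|x-Px\|^2.\qquad\square$$

*Proof of Lemma 2.* Consider $n+1$ independent observations and the matrices
$$G_k=\Big(\frac{\langle\Delta_k\phi(X_i),\phi(X_j)\rangle}{n\lambda_k}\Big)_{i,j\le n+1},\qquad G=\sum_kG_k,\qquad M=G(G+I)^{-1}.$$
For $y\in\mathbb R^{n+1}$, the functional
$$\sum_{i\le n+1}(y_i-f_u(X_i))^2+n\sum_k\lambda_k\|\Delta_ku\|^2\tag{4}$$
has minimum $y^\top(I-M)y$ on $V$, and its minimizer has fitted values $My$. Since $G_{ii}\le3(p+1)$ and $t\mapsto t/(1+t)$ is concave, Jensen's inequality gives $1-M_{ii}\ge1/(3p+4)$.

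Let $\hat y_i$ be the prediction at $X_i$ of the estimator computed from the other $n$ observations. That estimator also minimizes (4) when $y_i=\hat y_i$ and $y_j=Y_j$ for $j\ne i$. Hence $\hat y_i=M_{ii}\hat y_i+\sum_{j\ne i}M_{ij}Y_j$. With $\mathbf f=(f^+(X_i))_i$, this reads
$$(1-M_{ii})(\mathbf f_i-\hat y_i)=((I-M)\mathbf f)_i-\sum_{j\ne i}M_{ij}\varepsilon_j.$$
We square, sum over $i$ and take expectations. Exchangeability and $0\le M\le I$ give
$$(n+1)\,\mathbb E\|f_{\hat u}-f^+\|_\rho^2\lesssim\mathbb E\,\mathbf f^\top(I-M)\mathbf f+\sigma^2\,\mathbb E\operatorname{tr}M.$$
The first term is at most the expectation of (4) at $y=\mathbf f$ and the given $u$. For the second,
$$\operatorname{tr}M=\sum_k\operatorname{tr}G_k(G+I)^{-1}\le\sum_k\operatorname{tr}G_k(G_k+I)^{-1}\le\sum_k\min\{\operatorname{rank}\Delta_k,\operatorname{tr}G_k\},$$
and $\mathbb E\operatorname{tr}G_k\le2\,\mathbb E\|\Delta_k\phi(X)\|^2/\lambda_k$. $\square$

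*Proof of Lemma 3.* Let $Q_k$ project onto $k$ leading eigenfunctions of $\Sigma$. Ky Fan's principle gives $\sum_{j>k}s_j\le\operatorname{tr}(I-Q_k)S$, and the right side has expectation at most $n\tau_k$. This proves the first bound.

Let $X$ be independent of $S$, and let $s_j'$ be the eigenvalues of $S'=S+X\otimes X$. Put $\tau'=(k+\sum_{j>k}s_j')/n$. Since $s_j\le s_j'$ and $\sum_j(s_j'-s_j)\le1$, we have $\hat\tau_k\le\tau'\le2\hat\tau_k$.

The number $t=n\tau'/k$ satisfies $t\ge s_{2k+1}$ and $t\ge1$. In particular $S'+t\le2(S+t)$, and so
$$I-P_k\le2t(S+t)^{-1}\le4t(S'+t)^{-1}.$$
The objects $S'$, $\tau'$ and $t$ are symmetric functions of $n+1$ independent curves. For $b\in\{0,1/2\}$ it follows that
$$\mathbb E\big(\hat\tau_k^{-b}d_k\big)\le8\,\mathbb E\big[\tau'^{-b}\,t\langle X,(S'+t)^{-1}X\rangle\big]=\frac8{n+1}\,\mathbb E\Big[\tau'^{-b}\sum_j\frac{ts_j'}{s_j'+t}\Big].$$
The last sum is at most $kt+\sum_{j>k}s_j'\le2n\tau'$. Thus $\mathbb E(\hat\tau_k^{-b}d_k)\le32\,\mathbb E\hat\tau_k^{1-b}$. Jensen's inequality and the first bound finish the proof. $\square$

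*Proof of Lemma 4.* For an array of signs $\xi_{i,j}$, indexed by $i\in\{1,\dots,k\}^{p-1}$ and $j\le k$, let
$$F_\xi(x^1,\dots,x^p)=\sum_{i,j}\xi_{i,j}\,x^1_{i_1}\cdots x^{p-1}_{i_{p-1}}x^p_j.$$
Let the signs be independent and uniform. For fixed unit vectors, Hoeffding's inequality gives $\mathbb P(|F_\xi|>t)\le2e^{-t^2/2}$. The unit sphere of $\mathbb R^k$ has a $1/(2p)$-net with at most $(4p+1)^k$ points, and $\|F_\xi\|$ is at most twice the maximum of $|F_\xi|$ over $p$-tuples from this net. The same reasoning applies to $\xi$ as a $k^{p-1}\times k$ matrix. Since $k\le k^{p-1}$, a union bound gives $C=C(p)\ge1$ such that each of the inequalities
$$\|F_\xi\|\le C\sqrt k,\qquad\|\xi\|_{\rm op}^2\le C^2k^{p-1}\tag{5}$$
holds with probability at least $7/8$.

Split $\{1,\dots,k\}$ into sets $E_1,\dots,E_m$ of size $k/m$. For signs $\omega=(\omega_{i,r})$, let $\xi^\omega_{i,j}=\omega_{i,r}\xi_{i,j}$ when $j\in E_r$. Call $\omega$ good if $\|F_{\xi^\omega}\|\le C\sqrt k$. Every $\xi^\omega$ has the same law as $\xi$, so the expected fraction of patterns that are not good is at most $1/8$. By Markov's inequality we can fix $\xi$ so that more than half of the patterns are good and the second inequality in (5) holds.

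Consider the $mk^{p-1}$ distinct unit vectors
$$z_{i,r}=p^{-1/2}\Big(e_{i_1},\dots,e_{i_{p-1}},\sqrt{m/k}\sum_{j\in E_r}\xi_{i,j}e_j\Big).$$
They satisfy $F_{\xi^\omega}(z_{i,r})=p^{-p/2}\sqrt{k/m}\;\omega_{i,r}$. By the Sauer–Shelah lemma, the good patterns realize all signs on a set $Z$ containing at least half of these vectors. Multiples of $F_{\xi^\omega}/(C\sqrt k)$ then give (b) for any $c_1\le p^{-p/2}/C$.

Finally, the Cauchy–Schwarz inequality and (5) give
$$\sum_{i,r}\langle z_{i,r},x\rangle^2\le mk^{p-2}\sum_{l<p}\|x^l\|^2+\frac mk\sum_r\sum_i\Big(\sum_{j\in E_r}\xi_{i,j}x^p_j\Big)^2\le C^2mk^{p-2}\|x\|^2.$$
This proves (a) for any $c_1\le1/(2C^2)$. $\square$

### 2.3. Statement and proof of the minimax theorem

We begin with the upper bound, which does not require $f^+$ to be a polynomial.

**Lemma 5.** Under Assumptions 1 and 2, the blockwise Tikhonov estimator satisfies
$$\mathbb E\|\hat f-f^+\|_\rho^2\lesssim\inf_{f\in\mathcal B_p}\|f-f^+\|_\rho^2+\Psi.$$

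*Proof.* Sums over $k$ and $k'$ run over $\mathbb D$. Let $J$ be the largest index with $N\mu_J\ge J^{p-2}$, and let $K$ be the smallest element of $\mathbb D$ with $K\ge J$. Since $\mu_j/j^{p-2}$ is nonincreasing,
$$\Psi_0\asymp J^{p-1}/N+\tau_J\gtrsim K^{p-1}/N+\tau_K.\tag{6}$$
For $j\le J$, the $j$-th term of $\Psi_1$ equals $v_j(j\mu_j)/j$, because $\sigma\le1$. Also $v_k(k\mu_k)\le2^pv_j(j\mu_j)$ for $k/2<j\le k$. Therefore
$$\sum_{k<K}v_k(k\mu_k)\lesssim\Psi_1.\tag{7}$$

Fix $f\in\mathcal B_p$. We condition on $S$ and apply Lemma 2 with $u=u^{P_K}$. By Lemma 1,
$$\|f_u-f^+\|_\rho^2\lesssim\|f-f^+\|_\rho^2+d_K.$$
The same lemma gives $\|\Delta_0u\|\lesssim1$ and $\|\Delta_ku\|^2\le\|u^{P_{2k}}\|^2\lesssim k^{p-1}$ for $k<K$. For $k\ge K$ we have $\Delta_ku=0$. The penalty term is therefore
$$\lesssim K^{p-1}/N+\sum_{k<K}v_k(\hat\tau_k).$$

Now consider the last term in Lemma 2. The block $\Delta_0$ contributes $O(1/N)$. Since $\lambda_k\ge1/N$, the blocks with $k\ge K$ together contribute
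$$\lesssim\int\|(I-\Pi(P_K))\phi(x)\|^2d\rho(x)\lesssim d_K.$$
A block with $k<K$ contributes $V_k\lesssim\sigma^2N^{-1}\min\{k^p,d_k/\lambda_k\}$. If $v_k(\hat\tau_k)=\sigma^2k^p/N$, then $V_k\lesssim v_k(\hat\tau_k)$. Otherwise $\sigma>0$ and $\lambda_k\ge\sigma\sqrt{\hat\tau_k/(Nk^{p-1})}$, so that
$$V_k\lesssim\min\Big\{\frac{\sigma^2k^p}N,\ \sigma\sqrt{\frac{k^{p-1}}N}\,\frac{d_k}{\sqrt{\hat\tau_k}}\Big\}.$$
The function $v_k$ is concave and subadditive. Lemma 3 and $p/2\le p-1$ therefore give
$$\mathbb E\big(V_k+v_k(\hat\tau_k)\big)\lesssim v_k(\bar\tau_k)\le v_k(\tau_k)+k^{p-1}/N.$$
Collecting the terms and using Lemma 3 for $d_K$, we obtain
$$\mathbb E\|\hat f-f^+\|_\rho^2\lesssim\|f-f^+\|_\rho^2+\frac{K^{p-1}}N+\tau_K+\sum_{k<K}v_k(\tau_k).$$

To bound the last sum, note that $\tau_k\le\tau_K+\sum_{k\le k'<K}k'\mu_{k'}$, and that $v_k\le\sqrt{k/k'}\,v_{k'}$ for $k\le k'$. Subadditivity and a geometric summation yield
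$$\sum_{k<K}v_k(\tau_k)\lesssim v_K(\tau_K)+\sum_{k'<K}v_{k'}(k'\mu_{k'}).$$
Since $v_K(\tau_K)\le K^{p-1}/N+\tau_K$, the claim follows from (6) and (7). $\square$

For the lower bound we apply Assouad's method [13] at all dyadic scales simultaneously. This is possible because homogeneous polynomials of degree $p\ge2$ on orthogonal subspaces can be added without increasing their common bound on the unit ball.

**Lemma 6.** We have $\mathcal R_N\gtrsim\Psi$, even if $\rho$ is known and $\varepsilon$ is Gaussian with variance $\sigma^2$.

*Proof.* Fix an orthonormal sequence $(e_j)$ in $H$. For $k\in\mathbb D$, let $H_k$ be the span of the $e_j$ with $p(k-1)<j\le p(2k-1)$, identified with $(\mathbb R^k)^p$. These spaces are mutually orthogonal. Put $t_k=k\mu_{2pk}$, so that $\sum_kt_k\le\sum_j\mu_j\le1$.

Take finitely many $k$ with $t_k>0$. For each of them choose $m_k\le k$ in $\mathbb D$, $t_k'\le t_k$ and $\delta_k\le c_1/\sqrt{m_k}$, and let $Z_k\subset H_k$ be the set from Lemma 4. Let $\rho$ spread the mass $c_1t_k'$ uniformly over $Z_k$ and place the remaining mass at the origin. Its covariance on $H_k$ is at most $\mu_{2pk}I$, so Assumption 1 holds. Each point of $Z_k$ has mass
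$$\pi_k\le t_k'/(2m_kk^{p-1}).$$

Given signs $\omega$ on $\bigcup_kZ_k$, add the polynomials of Lemma 4(b), each evaluated at the component $x_k\in H_k$ of $x$. The sum $f_\omega$ satisfies $|f_\omega(x)|\le\sum_k\|x_k\|^p\le1$ on the unit ball. Hence $f_\omega\in\mathcal B_p$, $f_\omega(0)=0$, and $f_\omega(z)=\delta_k\omega_z$ on $Z_k$.

Suppose that for every $k$
$$N\pi_k\le1/2\qquad\text{or}\qquad4N\pi_k\delta_k^2\le\sigma^2.\tag{8}$$
Changing one sign $\omega_z$, with $z\in Z_k$, then changes the law of the sample by at most $1/2$ in total variation. In the first case this holds because $z$ is observed with probability at most $1/2$. In the second it follows from Pinsker's inequality, since the Kullback–Leibler divergence is $2N\pi_k\delta_k^2/\sigma^2$.

For any estimator, the expected squared errors at $z$ under these two laws thus add up to at least $\delta_k^2$. Averaging over $\omega$ gives
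$$\mathcal R_N\gtrsim\sum_kt_k'\delta_k^2.$$

We use this in two ways. First take $m_k=1$, $\delta_k=c_1$ and $t_k'=\min\{t_k,k^{p-1}/N\}$. The first alternative in (8) holds. Letting the finite set of scales increase, we get
$$\mathcal R_N\gtrsim\sum_{k\in\mathbb D}\min\{t_k,k^{p-1}/N\}.\tag{9}$$

Next, for $\sigma>0$, take $t_k'=t_k$ and
$$\delta_k^2=\min\Big\{\frac{c_1^2}{m_k},\frac{\sigma^2m_kk^{p-1}}{2Nt_k}\Big\}.$$
The second alternative in (8) holds. Choose $m_k$ within a factor two of the point of $[1,k]$ nearest to $\sqrt{Nt_k/(\sigma^2k^{p-1})}$. This gives
$$\mathcal R_N\gtrsim\sum_{k\in\mathbb D}\min\{t_k,v_k(t_k)\}.\tag{10}$$

Up to a constant, the terms of $\Psi_0$ and $\Psi_1$ with $2pk\le j<4pk$ add up to at most the $k$-th terms of (9) and (10), respectively. The terms with $j<2p$ add up to $O(1/N)$. The bound $\mathcal R_N\gtrsim1/N$ follows from the same testing argument with $f^+=\pm\langle\cdot,e_1\rangle$, mass $1/(2N)\le\mu_1$ at $e_1$, and the remaining mass at the origin. $\square$

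Lemmas 5 and 6 together prove the main result.

**Theorem 1.** Let $p\ge2$, $N\ge2$ and $0\le\sigma\le1$. Let $(\mu_j)$ be any nonincreasing nonnegative sequence with $\sum_j\mu_j\le1$ and $N\mu_1\ge1$. Then, with $\Psi$ from (2),
$$c_p\Psi\le\mathcal R_N\le C_p\Psi,$$
where $c_p,C_p>0$ depend only on $p$. The blockwise Tikhonov estimator attains the upper bound for all such sequences simultaneously.

**Corollary 1.** Let $\mu_j\asymp j^{-1/\theta}$ with $0<\theta<1$, and put
$$\alpha=\frac{1-\theta}{1+(p-2)\theta}.$$
If $\sigma=0$, then $\mathcal R_N\asymp N^{-\alpha}$. If $\sigma\in(0,1]$ is fixed, then
$$\mathcal R_N\asymp\begin{cases}N^{-1/(1+p\theta)},&p\theta<1,\\ N^{-1/2}\log N,&p\theta=1,\\ N^{-\alpha},&p\theta>1.\end{cases}$$
Here the constants may also depend on $(\mu_j)$ and $\sigma$.

*Proof.* Put $a=1/\theta$. In (6) we have $J\asymp N^{1/(a+p-2)}$, so $\Psi_0\asymp N^{-\alpha}$. For $\sigma>0$ and $J_1=N^{1/(a+p)}$,
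$$\Psi_1\asymp\frac{J_1^p}N+N^{-1/2}\sum_{J_1<j\le J}j^{(p-a)/2-1}+\tau_J.$$
The first and last terms have the orders $N^{-1/2}J_1^{(p-a)/2}$ and $N^{-1/2}J^{(p-a)/2}$. The first determines the order of $\Psi_1$ if $p<a$, and the last does so if $p>a$. If $p=a$, the sum in the middle is of order $\log N$. $\square$

**Remark 1.** Let $\mu_j=1/d$ for $j\le d$ and $\mu_j=0$ otherwise, with $d\le N$. Theorem 1 gives
$$\mathcal R_N\asymp\min\Big\{1,\ \frac{d^{p-1}}N+\min\Big\{\sigma\sqrt{\frac{d^{p-1}}N},\frac{\sigma^2d^p}N\Big\}\Big\}.$$
The model has about $d^p$ coefficients, but accurate prediction becomes possible at about $d^{p-1}$ observations. Taking $d=N$ shows that boundedness of $X$ alone gives no uniform rate on $\mathcal B_p$.

**Remark 2.** The bounds (9) and (10) also hold for centered predictors whose covariance is exactly $\Sigma=\sum_j\mu_je_j\otimes e_j$.

To see this, multiply the $p$ components of each point of $Z_k$ by independent random signs. This changes $f_\omega$ by a known sign, and it makes the covariance $\Sigma_0\le\Sigma$ block diagonal with respect to the components. Hence $\Sigma-\Sigma_0$ has an orthonormal eigenbasis on which every $f_\omega$ vanishes. For each eigenvector $h$, move mass equal to its eigenvalue from the origin to $\pm h$, in equal parts. This is possible because $\operatorname{tr}\Sigma\le1$, and the testing argument is unchanged.

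Theorem 1 remains a worst case statement. A particular predictor, for instance one with independent scores, may admit a faster rate.

## 3. Computations and comparison with the standard schemes

The minimizer of (3) is computed from inner products of the observed curves, as in [6, Section 3]. Put
$$\kappa_k(x,x')=\sum_{l=0}^p\langle P_kx,x'\rangle^l,\qquad\mathcal K=\frac{\kappa_1}{\lambda_0}+\sum_{k\in\mathbb D}\frac{\kappa_{2k}-\kappa_k}{\lambda_k}.$$
Then $\hat f=\sum_{i\le n}b_i\mathcal K(X_i,\cdot)$, where
$$nb_i+\sum_{j\le n}\mathcal K(X_i,X_j)b_j=Y_i,\qquad i=1,\dots,n.$$
Given the inner products, the eigendecomposition and this system take $O(N^3)$ operations.

The penalties have an unusual shape. Suppose that $\sigma>0$ is fixed and $\hat\tau_k$ is of order $k^{1-1/\theta}$. Then $\lambda_k$ first grows like $k/N$, and afterwards *decreases* like $N^{-1/2}k^{(2-p-1/\theta)/2}$ until it reaches $1/N$. We now show that penalties depending only on the degree cannot replace them.

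Consider functions $g_\lambda$ on $(0,p+1]$ such that, for some $\gamma\ge1$ and $0<q\le1/2$,
$$\sqrt t\,|g_\lambda(t)|\le\gamma/\sqrt\lambda,\qquad|1-tg_\lambda(t)|\le\gamma\min\{1,\lambda/t\}^q.\tag{11}$$
This covers the schemes of positive qualification in [6, Definition 2], including iterated Tikhonov regularization. For weights $w\in(0,1]^{p+1}$, let $\phi_w(x)=(\sqrt{w_l}\,x^{\otimes l})_{l=0}^p$ and
$$f^N_{\lambda,w}(x)=\Big\langle g_\lambda\Big(\frac1N\sum_{i=1}^N\phi_w(X_i)\otimes\phi_w(X_i)\Big)\frac1N\sum_{i=1}^NY_i\phi_w(X_i),\ \phi_w(x)\Big\rangle.$$
The choice $w_l=1$ gives the estimators of [6]. The Tikhonov filter with general $w$ gives the multiparameter estimators of [4], before aggregation, with arbitrary positive penalties $\lambda/w_l$.

**Theorem 2.** Let $\mu_j\asymp j^{-1/\theta}$ with $0<\theta<1$, and let $\sigma\in(0,1]$ be fixed. With $\alpha$ from Corollary 1, put
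$$\beta=\frac{p\theta}{1+(p-1)\theta},\qquad\zeta=\frac\alpha{\alpha+\beta}.$$

(a) Tikhonov regularization with $w_l=1$ and $\lambda=N^{-1/(\alpha+\beta)}$ has expected excess risk $O(N^{-\zeta})$, uniformly under Assumptions 1 and 2 with $f^+\in\mathcal B_p$.

(b) Let the scheme satisfy (11), and let the noise be Gaussian with variance $\sigma^2$. There are $c>0$, laws $\rho_N$ satisfying Assumption 1 and functions $f_N^+\in\mathcal B_p$ such that, with probability tending to one,
$$\|f^N_{\lambda,w}-f_N^+\|_{\rho_N}^2\ge cN^{-\zeta}\qquad\text{for all }\lambda\text{ and }w\text{ simultaneously}.$$

(c) We have $\zeta<\min\{\alpha,1/(1+p\theta)\}$. Hence no rule for choosing $\lambda$ and $w$ attains the minimax rate.

*Proof.* Put $a=1/\theta$, so that $\alpha=(a-1)/(a+p-2)$ and $\beta=p/(a+p-1)$. Constants may now depend on $p$, $(\mu_j)$, $\sigma$, $\gamma$ and $q$.

(c) Since $a>1$, we have $\beta>(p-1)/(a+p-2)=1-\alpha$. Thus $\alpha+\beta>1$ and $\zeta<\alpha$. Since $a(a+p-2)-(a-1)(a+p-1)=p-1>0$, we also have $\beta/\alpha>p\theta$. This gives $\zeta<1/(1+p\theta)$.

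(a) Let $Q_k$ be as in the proof of Lemma 3. Apply Lemma 2 to all $N$ observations, with the projections $\Pi(Q_{k'})$ and $I-\Pi(Q_{k'})$, a common penalty $\lambda\ge1/N$, and $u=u^{Q_k}$. By Lemma 1, the expected excess risk is
$$\lesssim\tau_k+\lambda k^{p-1}+\frac{\sigma^2}N\Big(k'^p+\frac{\tau_{k'}}\lambda\Big).\tag{12}$$
For $k\asymp\lambda^{-1/(a+p-2)}$ and $k'\asymp\lambda^{-1/(a+p-1)}$, this is $O(\lambda^\alpha+\lambda^{-\beta}/N)$. The stated $\lambda$ is at least $1/N$ and balances the two terms.

(b) We place a signal on one set of curves and pure noise on another. The construction forces any parameters that recover the signal to fit the noise as well.

*The predictor.* Let $R=\eta N^{-\zeta}$, where $\eta>0$ will be fixed at the end. The constants below do not depend on $\eta$, provided $N$ is large enough in terms of $\eta$. Choose $k,k'\in\mathbb D$ within a factor two of $R^{-1/(a-1)}$ and $(NR)^{1/p}$, respectively.

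We use $H_k$ and $t_k$ from the proof of Lemma 6. Let $Z\subset H_k$ be given by Lemma 4, with a fixed $m\ge16p^p$. Let $Z'\subset H_{k'}$ consist of the $k'^p$ vectors $p^{-1/2}(e_{i_1},\dots,e_{i_p})$. By the Cauchy–Schwarz inequality, the uniform distribution on $Z'$ has covariance at most $I/k'$.

Let $\rho$ spread the masses $c_1t_k\asymp R$ and $c_1t_{k'}$ uniformly over $Z$ and $Z'$, and place the rest at the origin. The masses of single points of $Z$ and $Z'$ are
$$\pi_Z\asymp k^{2-a-p}\asymp\eta^{1/\alpha}N^{-1/(\alpha+\beta)},\qquad\pi_{Z'}\asymp k'^{\,1-a-p}\asymp\eta^{-1/\beta}N^{-1/(\alpha+\beta)}.\tag{13}$$
These relations imply $k>k'$ for large $N$. Hence $H_k\perp H_{k'}$, and Assumption 1 holds.

*The regression function.* The polynomials of degree less than $p$ on $H_k$ form a space of dimension at most $p^pk^{p-1}\le|Z|/8$. Let $Q$ be the orthogonal projection in $\mathbb R^Z$ onto the complement of their restrictions to $Z$. Let $\Gamma=(\langle z,z'\rangle^p)_{z,z'\in Z}$. For uniform random signs $\omega$,
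$$\mathbb E|\omega-Q\omega|^2\le|Z|/8,\qquad\mathbb E\,(Q\omega)^\top\Gamma Q\omega\le\operatorname{tr}\Gamma=|Z|.$$
By Markov's inequality we can fix $\omega$ so that $\nu=Q\omega$ satisfies
$$|Z|/2\le\nu^\top\omega=|\nu|^2\le|Z|,\qquad\nu^\top\Gamma\nu\le2|Z|.\tag{14}$$
Let $f^+$ be the polynomial of Lemma 4(b) with $\delta=c_1/\sqrt m$, composed with the projection onto $H_k$. It vanishes on $Z'$ and at the origin.

*The sample.* Since $\alpha+\beta>1$, (13) and Chernoff's inequality show that, with probability tending to one, the empirical frequency $\hat\pi_z$ of every atom is within a factor two of its mass. The empirical norm $\|\cdot\|_N$ is then equivalent to $\|\cdot\|_\rho$.

Let $y(z)$ be the average response at the atom $z$, and let $h_2=y\mathbf 1_{Z'}$. Conditionally on the curves, $N\|y-f^+\|_N^2/\sigma^2$ and $N\|h_2\|_N^2/\sigma^2$ are chi-squared variables with $1+|Z|+|Z'|$ and $|Z'|$ degrees of freedom. Here $|Z'|\asymp NR\to\infty$ and $|Z|\asymp R/\pi_Z=o(NR)$. With probability tending to one we therefore also have
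$$\|y\|_N\lesssim\sqrt R,\qquad\|h_2\|_N\asymp\sqrt R.$$

The rest of the argument is deterministic on this event. Fix any $\lambda$ and $w$. Let $A$ map $u\in\mathbb L^2$ to $\langle u,\phi_w(\cdot)\rangle$ in the empirical $L^2$ space. Put $T=AA^*$ and $\psi(t)=tg_\lambda(t)$, with $\psi(0)=0$. On the atoms, $f^N_{\lambda,w}=\psi(T)y$.

*Large penalties miss the signal.* Let $h_1(z)=\nu_z/\hat\pi_z$ on $Z$, and $h_1=0$ elsewhere. By (14), and because $\nu$ annihilates polynomials of degree less than $p$,
$$\|h_1\|_N^2\asymp\frac{|Z|}{\pi_Z},\qquad\langle h_1,f^+\rangle_N\asymp\sqrt R\,\|h_1\|_N,\qquad\langle h_1,Th_1\rangle_N=w_p\nu^\top\Gamma\nu\lesssim w_p\pi_Z\|h_1\|_N^2.$$
The first condition in (11) gives $\psi(t)^2\le\gamma^2t/\lambda$. Hence
$$|\langle h_1,f^N_{\lambda,w}\rangle_N|\le\|\psi(T)h_1\|_N\|y\|_N\lesssim\sqrt{w_p\pi_Z/\lambda}\,\sqrt R\,\|h_1\|_N.$$
So $\|f^N_{\lambda,w}-f^+\|_N\gtrsim\sqrt R$ whenever $w_p\pi_Z/\lambda\le c_2$, for a small constant $c_2>0$.

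*Small penalties fit the noise.* The monomial $x^1_{i_1}\cdots x^p_{i_p}$ on $H_{k'}$ equals $p^{-p/2}$ at one point of $Z'$ and vanishes at all other atoms. These monomials have orthonormal kernels. Thus $h_2=Au$ for some $u$ with $\|u\|^2\lesssim\|h_2\|_N^2/(w_p\pi_{Z'})$, and $\langle h_2,(T+\lambda)^{-1}h_2\rangle_N\le\|u\|^2$.

The second condition in (11) gives $(1-\psi(t))^2\le\gamma^2(2\lambda/(t+\lambda))^{2q}$. Since $2q\le1$, Jensen's inequality yields
$$\|(I-\psi(T))h_2\|_N\lesssim\Big(\frac\lambda{w_p\pi_{Z'}}\Big)^q\|h_2\|_N.$$
On the other hand,
$$\langle h_2,f^N_{\lambda,w}-f^+\rangle_N=\|h_2\|_N^2-\langle(I-\psi(T))h_2,y\rangle_N.$$
After decreasing $c_2$ if necessary, we get $\|f^N_{\lambda,w}-f^+\|_N\gtrsim\sqrt R$ whenever $\lambda/(w_p\pi_{Z'})\le c_2$.

By (13), the product of $w_p\pi_Z/\lambda$ and $\lambda/(w_p\pi_{Z'})$ is of order $\eta^{1/\alpha+1/\beta}$. Fix $\eta$ so that this product is at most $c_2^2$. Then one of the two cases applies to every $\lambda$ and $w$, which proves (b). $\square$

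**Remark 3.** The loss in Theorem 2 requires noise. For $\sigma=0$, the bound (12) with $\lambda=1/N$ and $k=J$ shows that ordinary Tikhonov regularization is minimax optimal for every sequence $(\mu_j)$.

**Remark 4.** If $f^+=f_u$ with $\|u\|\le1$, the first two terms of (12) can be replaced by $\lambda$, which gives the rate $N^{-1/(1+\beta)}$. Since $\beta<\min\{1,p\theta\}$, this is faster than each of the three noisy rates in Corollary 1. Passing from the unit ball of $\mathbb L^2$ to $\mathcal B_p$ thus changes the exponent for every $p\ge2$ and every $\theta$.

## 4. An example

The toy predictor in [6] is a random combination of six cosines. An infinite dimensional version is
$$X=\frac{\sqrt6}\pi\sum_{j\ge1}\frac{\xi_j}j\,e_j,\qquad e_j(t)=\frac{\cos jt}{\sqrt\pi},\quad t\in[0,2\pi],$$
with independent $\xi_j$ uniform on $[-1,1]$. Assumption 1 holds with $\mu_j=2/(\pi j)^2$, so $\theta=1/2$. Let the regression function be the energy $f^+(x)=\|x\|^2$, which belongs to $\mathcal B_2$.

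This function is a limit in $L^2(\rho)$ of the polynomials $\sum_{j\le k}\langle x,e_j\rangle^2$, which have the form (1). It does not itself agree almost surely with any $f_u$. Otherwise the two would agree on the support of $\rho$, which contains a segment through the origin in each direction $e_j$. This would force $\langle u_2,e_j\otimes e_j\rangle=1$ for all $j$, contradicting Bessel's inequality.

The solvability condition in [6, Assumption 2] therefore fails. Theorem 1 with $p=2$ still guarantees an expected excess risk of $O(N^{-1/2}\log N)$. The table lists the worst case rates for this decay and for a faster one.

| $p$ | $\theta$ | Minimax, exact responses | Minimax, noisy responses | Best scheme (11), noisy responses |
|---|---|---|---|---|
| 2 | 1/4 | $N^{-3/4}$ | $N^{-2/3}$ | $N^{-15/23}$ |
| 2 | 1/2 | $N^{-1/2}$ | $N^{-1/2}\log N$ | $N^{-3/7}$ |
| 3 | 1/2 | $N^{-1/3}$ | $N^{-1/3}$ | $N^{-4/13}$ |

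## References

[1] G. Blanchard, O. Bousquet, L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning* 66 (2007).

[2] T. T. Cai, M. Yuan. Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107 (2012).

[3] H.-C. Cheng, M.-H. Hsieh, P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Inf. Comput.* 16 (2016).

[4] E. R. Gizewski, M. Holzleitner, L. Mayer-Suess, S. Pereverzyev Jr., S. V. Pereverzyev. Multiparameter regularization and aggregation in the context of polynomial functional regression. arXiv:2405.04147.

[5] N. Gupta, S. Sivananthan. Convergence analysis of function-on-function polynomial regression model. arXiv:2512.00549.

[6] M. Holzleitner, S. V. Pereverzyev. On regularized polynomial functional regression. arXiv:2311.03036.

[7] M. Jirak, A. Kneip, A. Meister, M. Pahl. Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

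[8] J. Lin, A. Rudi, L. Rosasco, V. Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Appl. Comput. Harmon. Anal.* 48 (2020).

[9] A. M. Mantero, A. Tonge. The Schur multiplication in tensor algebras. *Studia Math.* 68 (1980).

[10] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.* 360 (2022).

[11] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972).

[12] H. Tong, M. Ng. Analysis of regularized least squares for functional linear regression model. *J. Complexity* 49 (2018).

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] F. Yao, H.-G. Müller. Functional quadratic regression. *Biometrika* 97 (2010).
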